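\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{An elementary proof of stable image reconstruction\\ by total variation minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Needell and Ward proved that total variation minimization recovers an $N\times N$ image from $O(s\log(N^2/s))$ noisy linear measurements, with an error governed, up to one logarithm, by the noise and the best $s$-term approximation of the gradient. Their proof rests on the weak-$\ell_1$ theorem of Cohen, DeVore, Petrushev, and Xu. We give a short proof that needs only the triangle inequality in its place. The same argument lowers the restricted isometry order in their logarithm-free guarantee from $s\log^3N$ to $s\log^2(N^2/s)$. Examples show that neither the logarithm in the error nor this order can be improved under restricted isometry hypotheses alone.
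\end{abstract}

\section{Introduction}

Compressed sensing seeks to recover a vector $x\in\C^d$ from measurements $y=\Phi x+\xi\in\C^m$, where $m$ is much smaller than $d$ and the noise obeys $\|\xi\|_2\le\varepsilon$. Recovery is possible when $x$ is close to an \emph{$s$-sparse} vector, meaning one with at most $s$ nonzero entries, and $\Phi$ satisfies the following condition of Cand\`es and Tao~\cite{CT}.

\begin{definition}
A linear map $\Phi:\C^d\to\C^m$ has the \emph{restricted isometry property} (RIP) of order $k$ and level $\delta\in(0,1)$ if every $k$-sparse $v$ satisfies
\[
(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2 .
\]
\end{definition}

We write $v_S$ for $v$ with its entries outside a set $S$ replaced by zeros, and $v_s$ when $S$ indexes $s$ entries of largest magnitude. The notation $a\lesssim b$ means $a\le Cb$ with $C$ an absolute constant. Under the RIP of order a suitable multiple of $s$ and small level, $\ell_1$ minimization returns $\hat x$ with $\|x-\hat x\|_2\lesssim\|x-x_s\|_1/\sqrt s+\varepsilon$~\cite{CRT}. This is the model for the bounds below.

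The only result that our proofs take from the literature is the existence of RIP matrices; see \cite{BDDW} or \cite[Theorem 9.2]{FR}.
\begin{quote}
(E)\quad \emph{For all integers $1\le k\le d$ there is an $m\times d$ matrix, with $m\lesssim k\log(ed/k)$, that has the RIP of order $k$ and level $1/4$.}
\end{quote}
A normalized real Gaussian matrix has this property with positive probability, and the RIP passes from real to complex vectors by separating real and imaginary parts. When $k>d$, the identity matrix has the RIP of order $k$ with fewer than $k$ rows.

\subsection{Images, gradients, and Haar wavelets}

For images, the nearly sparse object is the gradient. An image is an array $X\in\C^{N\times N}$ with $N\ge2$. Its discrete gradient $\nabla X=(X_x,X_y)$ consists of the differences
\[
(X_x)_{j,k}=X_{j+1,k}-X_{j,k},\qquad (X_y)_{j,k}=X_{j,k+1}-X_{j,k},
\]
so it has one entry for each \emph{edge}, or pair of adjacent pixels. Norms, inner products, and sparsity of arrays are taken entrywise. The total variation of $X$ and the tail of its gradient are
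\[
\|X\|_{TV}=\|\nabla X\|_1,\qquad \sigma_s(X)=\|\nabla X-(\nabla X)_s\|_1 .
\]
Given a linear operator $\cM$ and data $y=\cM(X)+\xi$ with $\|\xi\|_2\le\varepsilon$, total variation minimization returns any
\begin{equation}\tag{TV}\label{TV}
\hat X\in\argmin_Z\|Z\|_{TV}\quad\text{subject to}\quad\|\cM(Z)-y\|_2\le\varepsilon .
\end{equation}

Suppose that $N=2^n$. At each scale $j=0,\dots,n-1$, the pixels are partitioned into $4^j$ dyadic squares of side $\ell=2^{n-j}$. Each square carries three \emph{Haar wavelets}. They vanish outside the square and are constant on its four quadrants, with values
\begin{equation}\label{haar}
\frac1\ell\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad
\frac1\ell\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad
\frac1\ell\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\end{equation}
The wavelets and the constant image $1/N$ form an orthonormal basis. We denote the coefficient vector of $X$ in this basis by $\cH(X)$.

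\subsection{Contribution of this paper}

We give an elementary proof of the main theorem of Needell and Ward~\cite{NW}. Throughout, $s$ is an integer with $1\le s\le N^2$, and
\[
L=\log(eN^2/s).
\]

\begin{bigthm}[Needell and Ward]\label{thmA}
There are absolute constants $C_1,C_2$ with the following property. Whenever $m\ge C_1sL$, there is a linear operator $\cM:\C^{N\times N}\to\C^m$ such that, for every image $X$ and all data $y=\cM(X)+\xi$ with $\|\xi\|_2\le\varepsilon$, every solution of \eqref{TV} obeys
\[
\|X-\hat X\|_2\le C_2L\Big(\frac{\sigma_s(X)}{\sqrt s}+\varepsilon\Big).
\]
\end{bigthm}

The statement in \cite{NW} has $\log(N^2/s)$ in place of $L$. The two agree within a factor of $3$ for $s\le N^2/2$. Some such convention is needed for larger $s$, since $\log(N^2/s)$ vanishes at $s=N^2$. We also prove the two deterministic theorems of \cite{NW}, the second under a weaker hypothesis.

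The simplification comes from the choice of which Haar coefficients to set aside. The proof in \cite{NW} sets aside the $s$ \emph{largest} coefficients of the error $X-\hat X$, and then needs a theorem on the decay of the sorted coefficients. We set aside at most $s$ \emph{coarsest} coefficients, whatever their size. At most $L$ scales remain, and by the triangle inequality each has $\ell_1$ norm at most $\frac32\|X-\hat X\|_{TV}$. The RIP requires no other information about the coefficients.

\subsection{Previous work on total variation recovery}

Needell and Ward first recover the gradient, and then pass to the image by a strong Sobolev inequality for images near the null space of an RIP operator. We keep this plan and their measurement operators. Their Sobolev inequality is deduced from a theorem of Cohen, DeVore, Petrushev, and Xu~\cite[Theorem 8.1]{CDPX}: the $k$th largest Haar coefficient of a mean-zero function $f$ on the unit square is at most $C|f|_{BV}/k$. That theorem compares coefficients across all scales at once, and it is the one deep ingredient of \cite{NW}. The later RIP-based proofs of such bounds known to us rely on it, on its extension in \cite{CDDD}, or on the Sobolev inequality derived from it; see \cite{NW2,KW,Poon,ADX,AWY,LCGHY}.

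The single-scale estimate that we use instead is not new. It is a discrete form of the classical embedding of $BV$ into the Besov space $B^1_{1,\infty}$. In compressed sensing, the closest work is that of Cai and Xu~\cite{CX}, who use scale-by-scale Haar estimates to bound a Gaussian width and then apply Gordon's escape theorem. For two-dimensional images this gives recovery from $O(s\log^3N)$ Gaussian measurements (see also the survey \cite{KKS}). It does not reach the measurement count of Theorem~\ref{thmA}, nor does it cover general RIP operators. The use of $\|\nabla Z\|_2\lesssim\|Z\|_2$ inside the cone constraint in Section~\ref{sec:second} is also taken from \cite{CX}. Our contribution is to show that these elementary estimates, together with the sorting argument of Cand\`es, Romberg, and Tao~\cite{CRT}, give the results of \cite{NW} in full.

\subsection{Organization}

Section~\ref{sec:main} states the deterministic results. Section~\ref{sec:grad} treats the gradient. Section~\ref{sec:sob} proves the Sobolev inequality and deduces Theorems~\ref{thm1} and~\ref{thmA}. Section~\ref{sec:second} proves the logarithm-free guarantee, and Section~\ref{sec:conc} concludes. The appendix contains the sorting argument and the sharpness examples. The examples are not needed for any of the recovery guarantees.

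\section{Main results}\label{sec:main}

We use the RIP only through the following inequality, a form of the standard estimate in \cite{CRT}. It matters that the set $S$ is arbitrary. The short proof is in Appendix~\ref{app:rip}.

\begin{proposition}\label{prop:rip}
Let $k$ be a positive integer, and let $\Phi$ have the RIP of order $s+k$ and level $\delta<1$. For every vector $v$ and every index set $S$ with $|S|\le s$,
\[
\sqrt{1-\delta}\,\|v\|_2\le\|\Phi v\|_2+\sqrt{2/k}\,\|v_{S^c}\|_1 .
\]
\end{proposition}

For a linear operator $\cA$ on $\C^{(N-1)\times N}$, let $\cA^0(X)$ and $\cA_0(X)$ be the results of applying $\cA$ to $X$ with its first row, respectively its last row, deleted. These are the zero-padded operators of \cite{NW}. By linearity,
\begin{equation}\label{pad}
\cA(X_x)=\cA^0(X)-\cA_0(X),\qquad \cA\big((X_y)^T\big)=\cA^0(X^T)-\cA_0(X^T).
\end{equation}

\begin{theorem}\label{thm1}
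Let $N=2^n$. Let $\cA,\cA':\C^{(N-1)\times N}\to\C^{m_1}$ each have the RIP of order $5s$ and level $1/3$. Let $\cB:\C^{N\times N}\to\C^{m_2}$ be such that $\cB\cH^{-1}$ has the RIP of order $2s$ and level $\delta<1$. Put
\begin{equation}\label{M}
\cM(X)=\big(\cA^0(X),\ \cA_0(X),\ (\cA')^0(X^T),\ (\cA')_0(X^T),\ \cB(X)\big).
\end{equation}
For every image $X$ and all data $y=\cM(X)+\xi$ with $\|\xi\|_2\le\varepsilon$, every solution of \eqref{TV} obeys
\begin{align}
\|\nabla X-\nabla\hat X\|_2&\lesssim\frac{\sigma_s(X)}{\sqrt s}+\varepsilon,\label{b1}\\
\|X-\hat X\|_{TV}&\lesssim\sigma_s(X)+\sqrt s\,\varepsilon,\label{b2}\\
\|X-\hat X\|_2&\lesssim\frac{L}{\sqrt{1-\delta}}\Big(\frac{\sigma_s(X)}{\sqrt s}+\varepsilon\Big).\label{b3}
\end{align}
\end{theorem}

At a higher RIP order, the factor $L$ and the gradient measurements can both be dropped.

\begin{theorem}\label{thm2}
Let $N=2^n$, and let $\cM:\C^{N\times N}\to\C^m$ be such that $\cM\cH^{-1}$ has the RIP of order $600\,sL^2$ and level $1/3$. For every image $X$ and all data $y=\cM(X)+\xi$ with $\|\xi\|_2\le\varepsilon$, every solution of \eqref{TV} obeys
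\[
\|X-\hat X\|_2\le\frac{\sigma_s(X)}{\sqrt s}+7\varepsilon .
\]
\end{theorem}

The next proposition shows that the powers of $L$ in both theorems are the right ones. In its range of parameters, $L$ is comparable to $p$.

\begin{proposition}\label{prop:sharp}
Let $N=16^p$ with an integer $p\ge200$, and let $s\le\sqrt N$ be a multiple of $4$. Take $\varepsilon=0$.
\begin{enumerate}
\item[(a)] There are operators as in Theorem~\ref{thm1}, with all RIP levels equal to $1/4$, and an image $X$ for which
\[
\|X-\hat X\|_2\ge\frac{p}{200}\cdot\frac{\sigma_s(X)}{\sqrt s}>0 .
\]
\item[(b)] There are an operator $\cM$, such that $\cM\cH^{-1}$ has the RIP of order $10^{-4}sp^2$ and level $1/4$, and an image with $s$-sparse gradient that does not solve \eqref{TV} for its own measurements.
\end{enumerate}
\end{proposition}

\noindent{\bf Remarks.}

{\bf 1.} Theorem~\ref{thm1} is the first deterministic theorem of \cite{NW}. There the RIP is imposed on the concatenation of $\cA$ and $\cA'$, which acts in the proof on the pair of directional derivatives. Setting one member of the pair to zero gives our hypothesis. The dependence on $\delta$ displayed in \eqref{b3} is implicit in \cite{NW}, whose Sobolev inequality carries the factor $(1-\delta)^{-1}$.

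{\bf 2.} The second deterministic theorem of \cite{NW} assumes the RIP of order $Cs\log^3N$. Since $L^2\lesssim\log^3N$, it follows from Theorem~\ref{thm2}.

{\bf 3.} Needell and Ward conjectured that the logarithm in \eqref{b3} and the first four blocks of \eqref{M} could be removed. By Proposition~\ref{prop:sharp}, neither can be removed under the hypotheses of Theorem~\ref{thm1}. The examples are specially built operators with on the order of $N^2$ rows. They do not exclude better bounds for particular random ensembles, or in Theorem~\ref{thmA}.

\section{Stable recovery of the gradient}\label{sec:grad}

We prove \eqref{b1} and \eqref{b2} by the usual cone and tube argument \cite{CRT,NW}. This section uses neither the hypothesis on $\cB$ nor the assumption $N=2^n$. Write $D=X-\hat X$, $v=\nabla D$, and $\sigma=\sigma_s(X)$, and let $S$ index $s$ largest entries of $\nabla X$.

\begin{description}
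\item[Cone constraint.] Because $X$ is feasible and $\hat X$ is a minimizer,
\[
\|(\nabla X)_S\|_1+\sigma=\|\nabla X\|_1\ge\|\nabla X-v\|_1\ge\|(\nabla X)_S\|_1-\|v_S\|_1+\|v_{S^c}\|_1-\sigma .
\]
Since $\|v_S\|_1\le\sqrt s\,\|v\|_2$, we obtain, for any measurement operator,
\begin{equation}\label{cone}
\|v_{S^c}\|_1\le\sqrt s\,\|v\|_2+2\sigma
\qquad\text{and}\qquad
\|D\|_{TV}\le2\sqrt s\,\|v\|_2+2\sigma .
\end{equation}

\item[Tube constraint.] Both $X$ and $\hat X$ are feasible, so $\|\cM(D)\|_2\le2\varepsilon$. The map $\Phi(U,V)=(\cA(U),\cA'(V^T))$ has the RIP of order $5s$ and level $1/3$, as one sees by adding the inequalities for $\cA$ and $\cA'$. By \eqref{pad},
\[
\|\Phi v\|_2\le\sqrt2\,\|\cM(D)\|_2\le3\varepsilon .
\]
\end{description}

Proposition~\ref{prop:rip} with $k=4s$ now gives
\[
\sqrt{2/3}\,\|v\|_2\le3\varepsilon+\frac{\|v_{S^c}\|_1}{\sqrt{2s}}\le3\varepsilon+\sqrt{1/2}\,\|v\|_2+\frac{\sqrt2\,\sigma}{\sqrt s}.
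\]
As $\sqrt{2/3}-\sqrt{1/2}>1/10$, we get $\|v\|_2\le30(\sigma/\sqrt s+\varepsilon)$, which is \eqref{b1}. The second inequality in \eqref{cone} then gives \eqref{b2}.

\section{The strong Sobolev inequality, one scale at a time}\label{sec:sob}

The following lemma is the only link between wavelets and total variation that we need.

\begin{lemma}\label{lem:scale}
Let $N=2^n$. For every image $Z$ and every scale $j$, the Haar wavelets $h$ of scale $j$ satisfy
\[
\sum_{h}|\langle Z,h\rangle|\le\tfrac32\|Z\|_{TV}.
\]
\end{lemma}

\begin{proof}
Let $h$ be a wavelet on a square $Q$ of side $\ell$, and let $V(Q)$ be the sum of $|\nabla Z|$ over the edges with both pixels in $Q$. By \eqref{haar}, either every row of $Q$ or every column of $Q$ carries the value $1/\ell$ on half of its pixels and $-1/\ell$ on the other half. Pair the positive pixels of such a line with the negative ones. The line then contributes to $\langle Z,h\rangle$ a sum of $\ell/2$ terms $(Z_a-Z_b)/\ell$, and each $|Z_a-Z_b|$ is at most the sum of $|\nabla Z|$ along that line of $Q$. Adding over the lines gives
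\[
|\langle Z,h\rangle|\le\tfrac12V(Q).
\]
Each square has three wavelets, and the squares of one scale are disjoint, so the lemma follows.
\end{proof}

\begin{theorem}[Strong Sobolev inequality]\label{thm:sob}
Let $N=2^n$, let $k$ be a positive integer, and let $\cB\cH^{-1}$ have the RIP of order $s+k$ and level $\delta<1$. Then every image $Z$ satisfies
\[
\sqrt{1-\delta}\,\|Z\|_2\le\|\cB(Z)\|_2+\frac{3L}{\sqrt{2k}}\,\|Z\|_{TV}.
\]
\end{theorem}

\begin{proof}
Let $c=\cH(Z)$ and $J=\lfloor\log_4s\rfloor$. Let $S$ index the constant image and the wavelets of scales $j<J$, so that $|S|=1+3\sum_{j<J}4^j=4^J\le s$. The number of remaining scales is $n-J\le1+\log_4(N^2/s)\le L$. By Lemma~\ref{lem:scale},
\[
\|c_{S^c}\|_1\le\tfrac32L\,\|Z\|_{TV}.
\]
Apply Proposition~\ref{prop:rip} to $\cB\cH^{-1}$ and $c$, and use $\|c\|_2=\|Z\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

Only \eqref{b3} remains. The error $D=X-\hat X$ satisfies $\|\cB(D)\|_2\le\|\cM(D)\|_2\le2\varepsilon$. Theorem~\ref{thm:sob} with $k=s$, followed by \eqref{b2}, gives
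\[
\sqrt{1-\delta}\,\|D\|_2\le2\varepsilon+\frac{3L}{\sqrt{2s}}\|D\|_{TV}\lesssim L\Big(\frac{\sigma_s(X)}{\sqrt s}+\varepsilon\Big),
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thmA}}

For $N=2^n$ it suffices to combine Theorem~\ref{thm1} with (E). To cover all $N$ at once, we reflect the image, as suggested in \cite{NW}. Let $N'$ be the power of two with $N\le N'<2N$, and define $\cR:\C^{N\times N}\to\C^{N'\times N'}$ by
\[
\cR(Z)_{j,k}=Z_{\rho(j),\rho(k)},\qquad\rho(j)=\min(j,\,2N+1-j).
\]
The image $\cR(Z)$ consists of $Z$ and parts of three mirror copies, with no jumps across the seams. Hence $\|Z\|_2\le\|\cR(Z)\|_2$ and $\|\cR(Z)\|_{TV}\le4\|Z\|_{TV}$.

By (E), choose $\cA=\cA'$ on $\C^{(N-1)\times N}$ with the RIP of order $5s$, and $\cB$ on $\C^{N'\times N'}$ such that $\cB\cH^{-1}$ has the RIP of order $2s$, both at level $1/4$ and with $O(sL)$ rows. Define $\cM$ by \eqref{M}, with last block $\cB(\cR(X))$. For a suitable $C_1$ it has at most $C_1sL$ rows, and we append zero rows to reach $m$.

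Section~\ref{sec:grad} gives \eqref{b2} for $D=X-\hat X$. Apply Theorem~\ref{thm:sob} with $k=s$ to $\cR(D)$. Since $\|\cB(\cR(D))\|_2\le2\varepsilon$ and $\log(e(N')^2/s)\le3L$,
\[
\|D\|_2\le\|\cR(D)\|_2\lesssim\varepsilon+\frac{L}{\sqrt s}\|D\|_{TV}\lesssim L\Big(\frac{\sigma_s(X)}{\sqrt s}+\varepsilon\Big).
\]
This proves Theorem~\ref{thmA}. \qed

\section{Proof of Theorem~\ref{thm2}}\label{sec:second}

Again let $D=X-\hat X$ and $\sigma=\sigma_s(X)$, so that $\|\cM(D)\|_2\le2\varepsilon$. Each pixel lies on at most four edges and $|a-b|^2\le2|a|^2+2|b|^2$, so $\|\nabla D\|_2\le\sqrt8\,\|D\|_2$. The cone constraint \eqref{cone} therefore gives
\[
\|D\|_{TV}\le2\sqrt{8s}\,\|D\|_2+2\sigma .
\]
Take $k=\lceil576\,sL^2\rceil$, so that $s+k\le600\,sL^2$. Theorem~\ref{thm:sob} with $\cB=\cM$ yields
\[
\sqrt{2/3}\,\|D\|_2\le2\varepsilon+\frac{\|D\|_{TV}}{8\sqrt{2s}}\le2\varepsilon+\frac12\|D\|_2+\frac{\sigma}{4\sqrt{2s}} .
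\]
Since $\sqrt{2/3}-1/2>3/10$, it follows that $\|D\|_2\le\sigma/\sqrt s+7\varepsilon$. \qed

\section{Conclusion}\label{sec:conc}

The guarantees of Needell and Ward follow from one RIP inequality, applied to the gradient and to the Haar coefficients, and from the triangle inequality along rows and columns of pixels. The weak-$\ell_1$ theorem is not needed, and neither is the passage from images to functions of bounded variation. For the logarithm-free guarantee, we also avoid counting the wavelets that meet an edge and transferring the cone constraint to the wavelet domain, which saves a logarithm in the RIP order. By Proposition~\ref{prop:sharp}, any further saving in the powers of $L$ must use properties of the measurements beyond the stated RIP hypotheses. We do not settle whether the factor $L$ in the error bound of Theorem~\ref{thmA} can be removed for a well-chosen operator.

\appendix

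\section{Proofs of the propositions}

\subsection{Proof of Proposition~\ref{prop:rip}}\label{app:rip}

Following \cite{CRT}, list the indices of $S^c$ in order of decreasing $|v_i|$, and cut the list into blocks $T_1,T_2,\dots$ of length $k$, the last possibly shorter. Every entry of $v_{T_{i+1}}$ has magnitude at most $\|v_{T_i}\|_1/k$, so
\[
\sum_{i\ge2}\|v_{T_i}\|_2\le\tau,\qquad\text{where }\tau=\|v_{S^c}\|_1/\sqrt k .
\]
Put $u=v_{S\cup T_1}$. Then $\|v-u\|_2\le\tau$, and the RIP gives
\[
\sqrt{1-\delta}\,\|u\|_2\le\|\Phi u\|_2\le\|\Phi v\|_2+\sum_{i\ge2}\|\Phi v_{T_i}\|_2\le\|\Phi v\|_2+\sqrt{1+\delta}\,\tau .
\]
The vectors $u$ and $v-u$ are orthogonal. Therefore
\[
(1-\delta)\|v\|_2^2\le\big(\|\Phi v\|_2+\sqrt{1+\delta}\,\tau\big)^2+(1-\delta)\tau^2\le\big(\|\Phi v\|_2+\sqrt2\,\tau\big)^2,
\]
which is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Operators with a one-dimensional null space are a familiar source of RIP counterexamples; see \cite{DG}. For a real vector $v\ne0$, define
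\[
\Psi_vw=w-\frac{\langle w,\sgn v\rangle}{\|v\|_1}\,v .
\]
Then $\Psi_vv=0$. For $k$-sparse $w$ we have $|\langle w,\sgn v\rangle|\le\sqrt k\,\|w\|_2$. So if
\begin{equation}\label{flat}
\|v\|_1\ge10\sqrt k\,\|v\|_2,
\end{equation}
then $\|\Psi_vw-w\|_2\le\|w\|_2/10$ for all such $w$, and $\Psi_v$ has the RIP of order $k$ and level $1/4$.

Let $F$ be the image equal to $1$ on the first $a=1+4+\dots+4^{p-1}$ rows and to $0$ elsewhere. Since $a\le\sqrt N$ and $s\le\sqrt N$,
\[
\|F\|_{TV}=N,\qquad\|F\|_2=\sqrt{aN}\le N/\sqrt s .
\]
For each $\ell=4,4^2,\dots,4^p$ we have $a\equiv(\ell-1)/3\pmod\ell$. Thus $N/\ell$ dyadic squares of side $\ell$ meet the support of $F$ in exactly their first $(\ell-1)/3$ rows. On each of them, the first wavelet in \eqref{haar} has coefficient $(\ell-1)/3\ge\ell/4$. Consequently the nonconstant Haar coefficients of $F$ have $\ell_1$ norm at least $pN/4$.

\medskip
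\noindent{\bf Part (a).} Obtain $X$ by adding $t=p/(200\sqrt s)$ to every pixel of $F$. As $p\ge200$, we have $tN\le\|X\|_2\le2tN$. The vector $v=\cH(X)$ satisfies $\|v\|_1\ge pN/4\ge25\sqrt s\,\|v\|_2$, so \eqref{flat} holds with $k=2s$. Take $\cB=\Psi_v\cH$.

Let $\cA$ subtract from each row of an $(N-1)\times N$ array its mean, and let $\cA'$ do the same for columns. These maps are orthogonal projections. By the Cauchy--Schwarz inequality, each removes at most a fraction $5s/(N-1)\le1/4$ of the squared norm of a $5s$-sparse array. So both have the RIP of order $5s$ and level $1/4$.

The rows of $X$ and the columns of $X^T$ are constant, and $\cB(X)=0$. Hence $\cM(X)=0$. The zero image is feasible, so every minimizer $\hat X$ is constant. Then $\cH(\hat X)$ is $1$-sparse and lies in the null space of $\Psi_v$, which forces $\hat X=0$. Thus $\|X-\hat X\|_2\ge tN$, while $\sigma_s(X)=N-s$. This proves (a).

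\medskip
\noindent{\bf Part (b).} Let $G$ equal $2N/s$ at $s/4$ pairwise nonadjacent interior pixels and $0$ elsewhere. Its gradient is $s$-sparse, $\|G\|_{TV}=2N$, and $\|G\|_2=N/\sqrt s$. The Haar coefficients of a single unit pixel have $\ell_1$ norm $\frac1N+3(\frac12+\frac14+\dots+\frac1N)\le3$, so $\|\cH(G)\|_1\le3N/2$. The vector $v=\cH(F-G)$ therefore satisfies
\[
\|v\|_1\ge\frac{pN}4-\frac{3N}2\ge\frac{pN}5,\qquad\|v\|_2\le\frac{2N}{\sqrt s},
\]
and \eqref{flat} holds with $k=10^{-4}sp^2$. For $\cM=\Psi_v\cH$ we have $\cM(F)=\cM(G)$ and $\|F\|_{TV}<\|G\|_{TV}$. So $G$ is not a minimizer for its own measurements. \qed

\end{document}
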